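# NEAR-OPTIMAL LEARNING AGAINST A FULLY PATIENT AGENT IN SMOOTH PRINCIPAL-AGENT GAMES WITH A SANCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Principal (P) who learns from a better-informed Agent (A) can be misled by him. Sublinear regret guarantees therefore usually limit A's patience or his ability to manipulate. We limit neither. In our games there are no transfers. P commits to an algorithm and observes, in Gaussian noise, A's action and a polynomial signal such as her own cost. We assume compact action sets, smooth and suitably curved costs, and an action with which P can sanction A. For an arbitrary set of types, we show that one static screening problem determines the regret that P can attain against each type, up to logarithmic factors in the regret and the horizon. Explore-then-commit with a heavy-tailed random exploration horizon attains it. The guarantee concerns an approximate best response proposed by P, and it extends to every best response when the signal includes P's cost. Consider the quadratic game of Velicheti, Bose and Başar with bounded actions, types in $[-1,1]$, and one parameter value excluded. Up to logarithms, noisy cost feedback lowers its minimax regret from $T$ to $T^{1/3}$. A principal who chose both actions herself, without the agent, would incur order $\sqrt T$ or more.

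## 1 INTRODUCTION

In incentive design, a principal P announces how her action $u$ will depend on what she sees of the action $v$ of an agent A. Their costs are $c_P(u,v;\theta)$ and $c_A(u,v;\theta)$. When P knows the type $\theta$ and sees $v$, she can often induce the pair of actions that she likes best (Başar, 1984). When only A knows $\theta$, she generally cannot, and her loss is the information rent.

Velicheti et al. (2026) asked whether repetition removes this rent. In a scalar quadratic game with noisily observed actions, they showed that explore-then-commit (ETC) has regret $O(\sqrt T)$ against a myopic agent, and that a forward-looking agent can make its regret linear. They left open whether a random commitment time or a more adaptive algorithm does better. They also noted that P's realized cost carries information about $\theta$, and set that information aside.

Existing positive results restrict the agent. Amin et al. (2013) and Haghtalab et al. (2022) let him discount the future. Güçlü et al. (2026) give him a manipulation budget $B$ in the same quadratic game and obtain the rate $\max\{\log T,\min\{B,T\}\}$. For equally patient players the known message is largely negative (Baron & Besanko, 1984; Ananthakrishnan et al., 2024).

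Evidence about the type can change this picture. It removes rents in static problems with transfers (Riordan & Sappington, 1988), and it underlies the theory of audits (Townsend, 1979; Mookherjee & Png, 1989). Three results on repeated play are closest to ours. Fudenberg & Yamamoto (2010) prove folk theorems with an unknown state, without rates. Sugaya & Wolitzky (2025) find rates under hidden actions, without a private type. Dai et al. (2025) obtain small regret without transfers, using audits of private values that are drawn afresh in each round. In our problem the type is persistent, and every experiment that could test it needs the cooperation of the agent being tested.

We solve this problem up to logarithmic factors, under the assumptions of Section 2.

- **A static characterization.** The regrets of any algorithm, viewed as a function of the type, are feasible in a one-shot screening problem with a quadratic cost of lying (Theorem 1). Conversely, ETC with a random horizon attains any feasible function (Theorem 2). It does so under every best response if the feedback is *informative*, as P's own cost is. Otherwise it does so under an approximate best response that P proposes.
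- **General rates.** With informative feedback, the regret is at most $\sqrt T$ up to logarithms. In regular parametric games, a linear-algebraic test decides between polylogarithmic regret and $\sqrt T$. A profitable lie that the signal cannot detect forces linear regret (Theorem 3).
- **The prototype game.** In a bounded version of the game of Velicheti et al. (2026), with noisy cost feedback and $\beta\ne\sqrt3-1$, the minimax regret has exponent $1/3$. The Bayesian regret under a truncated Gaussian prior has exponent $1/6$ (Theorem 4).

The main idea is that a lie of size $d$ takes about $d^{-2}$ rounds of exploration to expose. If P explores for at least $j$ rounds with probability $\Lambda/j$, she exposes it with probability about $\Lambda d^2$, for all detectable $d$ at once. Her expected exploration time is only $\Lambda$ times logarithmic factors.

Several ingredients have precedents. Statistical review backed by punishment is due to Radner (1981), quotas appear in Jackson & Sonnenschein (2007), and exogenous lying costs in Lacker & Weinberg (1989). Our agent steers a noisy sum to a prescribed endpoint, as the insider of Kyle (1985) does. The random horizon resembles the randomized levels of Rhee & Glynn (2015). Bounding regret on both sides by one static problem at two nearby resolutions follows Foster et al. (2023), who treat learning against nature.

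## 2 A Class of Incentive Games and a Static Screening Problem

Let $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$ be compact and convex, and write $x=(u,v)\in\mathcal X=\mathcal U\times\mathcal V$. The type set $\Theta$ is arbitrary. P will observe a signal with mean $h(x;\theta)\in\mathbb R^k$. We assume the following, uniformly over types.

- **(A1)** There is a point $x^\star(\theta)\in\mathcal X$, at distance at least $r_0>0$ from the boundary, with $c_P(x;\theta)-c_P(x^\star(\theta);\theta)\asymp|x-x^\star(\theta)|^2$.
- **(A2)** The cost $c_A(\cdot;\theta)$ is $C^2$ and is bounded together with its first two derivatives. Also, $\nabla^2_{vv}c_A\succeq2\mu I$ for some $\mu>0$.
- **(A3)** There are a *sanction* $u^\dagger\in\mathcal U$ and $b>0$ with $c_A(u^\dagger,v;\theta)\ge c_A(x^\star(z);\theta)+2b$ for all $v\in\mathcal V$ and $\theta,z\in\Theta$.
- **(A4)** The map $h(\cdot;\theta)$ is a polynomial with bounded degree and coefficients.

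Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the game. Throughout, $T$ exceeds such a constant.

The prototype game of Velicheti et al. (2026) has $\beta>0$ and

$$c_P=(\theta-u-v)^2+2u^2+\beta v^2,\qquad c_A=(\theta-u-v)^2+v^2,\qquad x^\star(\theta)=\frac{\theta\,(\beta,2)}{3\beta+2}.\tag{1}$$

We take $\Theta=[-1,1]$, $\mathcal U=[-6,6]$ and $\mathcal V=[-2,2]$. The action $u^\dagger=6$ costs A at least $25/2$, while $c_A(x^\star(z);\theta)\le5$. All four assumptions hold, both for $h=0$ and for $h=c_P$.

Suppose that type $\theta$ claims to be type $z$. With $\Delta h=h(\cdot;\theta)-h(\cdot;z)$, define

$$\delta(\theta,z)=\Delta h(x^\star(z)),\qquad d(\theta,z)=\max_{\mathcal X}|\Delta h|,\qquad \mathrm{env}(\theta,z)=c_A(x^\star(\theta);\theta)-c_A(x^\star(z);\theta).$$

Thus $\delta$ is the discrepancy that P sees if she acts on the claim, and $d$ is the largest one she can find by experimenting. The *envy* is A's gain if he is believed. We often omit the arguments. Norms on a finite-dimensional space of polynomials are equivalent, so there are fixed points $a^1,\dots,a^q\in\mathcal X$ with

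$$\mathrm{Lip}(\Delta h)\lesssim d\lesssim\max_i|\Delta h(a^i)|.\tag{2}$$

Call the feedback *informative* if $|x^\star(\theta)-x^\star(z)|\lesssim d(\theta,z)$. This holds whenever $c_P$ is a coordinate of $h$, even if the signal says nothing about A's preferences. Indeed, adding (A1) for the two types gives

$$|x^\star(\theta)-x^\star(z)|^2\lesssim|\Delta h(x^\star(z))-\Delta h(x^\star(\theta))|\lesssim d\,|x^\star(\theta)-x^\star(z)|.$$

The static problem has a resolution $\rho>0$. A reports $z$, and P sees $\zeta=\delta(\theta,z)+\rho\xi$, where $\xi\sim\mathcal N(0,I_k)$. She then selects both actions through a measurable rule $\phi_z:\mathbb R^k\to\mathcal X$. A's expected cost is

$$K(\theta,z)=\mathbb E\,c_A\big(\phi_z(\delta(\theta,z)+\rho\xi);\theta\big).$$

A function $\varepsilon:\Theta\to(0,\infty)$ is **$\rho$-feasible** if there are rules such that

$$|\phi_z(\zeta)-x^\star(z)|^2\le\varepsilon(z)\quad\text{for all }z,\zeta,\tag{3}$$

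$$K(\theta,\theta)\le K(\theta,z)+\varepsilon(\theta)+\varepsilon(z)\Big(1+\frac{d(\theta,z)^2}{\rho^2}\Big)\quad\text{whenever }|\delta(\theta,z)|\le\rho.\tag{4}$$

Condition (3) keeps P's loss of order $\varepsilon$. Condition (4) makes truth nearly optimal when lies with $|\delta|>\rho$ are forbidden and other lies cost $\varepsilon(z)d^2/\rho^2$. This problem has no dynamics and no hidden action. Enlarging a feasible function keeps it feasible.

## 3 The Repeated Game and a Limit on All Algorithms

P commits to a possibly randomized algorithm. In each round $t\le T$, she announces an incentive policy $\Gamma(\cdot;t)$, and A chooses $v_t$. Then

$$y_t=v_t+w_t,\qquad u_t=\Gamma(y_t;t),\qquad s_t=h(x_t;\theta)+\xi_t,$$

where the noises $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ and $\xi_t\sim\mathcal N(0,I_k)$ are all independent. Both players see $y_t,u_t,s_t$, and P may disclose her random draws once she has made them. In this section, the players may also exchange arbitrary free messages.

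A knows $\theta$ and the algorithm. His strategy $\sigma$ may depend on everything he has seen. Put

$$J_A(\sigma;\theta)=\mathbb E\sum_{t=1}^Tc_A(x_t;\theta),\qquad \mathrm{Regret}(\sigma;\theta)=\mathbb E\sum_{t=1}^T\big[c_P(x_t;\theta)-c_P(x^\star(\theta);\theta)\big].$$

The last sum, before taking expectations, is the *realized regret*. Our benchmark is the team optimum, which is at least as demanding as the baseline of Velicheti et al. (2026).

An *$\eta$-best response* minimizes $J_A$ to within $\eta$. An algorithm's regret at $\theta$ is the supremum of $\mathrm{Regret}(\sigma;\theta)$ over $1$-best responses, which always exist. Let $\mathrm{Regret}^\star(T)$ be the infimum, over algorithms, of the worst regret over types. Our lower bounds hold however the $1$-best responses are selected.

Fix an algorithm, a function $R\ge1$, and strategies $(\sigma_\theta)$ satisfying

$$\mathrm{Regret}(\sigma_\theta;\theta)\le R(\theta),\qquad J_A(\sigma_\theta;\theta)\le J_A(\sigma_z;\theta)+R(\theta)\quad\text{for all }\theta,z.\tag{5}$$

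We construct static rules for $\rho=(T\log T)^{-1/2}$.

**Shifting the signal by a constant.** Fix $z$ and let A play $\sigma_z$. For a vector $\delta$ with $|\delta|\le\rho$, let $\mathbb P_\delta$ be the law of play when $s_t=h(x_t;z)+\delta+\xi_t$. Define

$$\bar x=\frac1T\sum_tx_t,\qquad D=\frac1T\sum_t|x_t-x^\star(z)|^2,\qquad\bar\zeta=\frac1T\sum_t\big(s_t-h(x_t;z)\big).$$

Under $\mathbb P_\delta$ we have $\bar\zeta\sim\mathcal N(\delta,I/T)$, and

$$\log\frac{d\mathbb P_\delta}{d\mathbb P_0}=T\delta^\top\bar\zeta-\frac{T|\delta|^2}2 .$$

Under $\mathbb P_\delta$, this logarithm is Gaussian with mean at most $1$ and variance at most $1/\log T$. It exceeds $3$ with probability at most $T^{-2}$. By (A1),

$$\mathbb E_\delta D\le e^3\,\mathbb E_0D+O(T^{-2})\lesssim R(z)/T.\tag{6}$$

**The static rule.** Let $\psi(\zeta)=\mathbb E_0[\bar x\mid\bar\zeta=\zeta]\in\mathcal X$. The likelihood ratio depends only on $\bar\zeta$, so $\mathbb E_\delta\bar x=\mathbb E\,\psi(\delta+T^{-1/2}\xi)$. Set

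$$\phi_z(\zeta)=\mathbb E\,\psi\big(\zeta+\sqrt{1/T-\rho^2}\,\xi\big)\quad\text{if }|\zeta|\le3T^{-1/2},$$

and $\phi_z(\zeta)=x^\star(z)$ otherwise. The Gaussian density in this formula is at most $2^{k/2}$ times that of $\mathcal N(\zeta,I/T)$. For $|\zeta|\le3T^{-1/2}$, Cauchy–Schwarz and Jensen's inequality give

$$|\phi_z(\zeta)-x^\star(z)|^2\le2^ke^{T|\zeta|^2}\,\mathbb E_0D\lesssim R(z)/T.$$

The cutoff affects $\delta+\rho\xi$ only when $|\xi|>2\sqrt{\log T}$, which has probability $O(1/T)$. Hence $\mathbb E\phi_z(\delta+\rho\xi)=\mathbb E_\delta\bar x+O(1/T)$.

Now take $\theta$ with $|\delta(\theta,z)|\le\rho$, and use $\delta=\delta(\theta,z)$. Let $f=T^{-1}\sum_tc_A(x_t;\theta)-c_A(x^\star(z);\theta)$. Expand $c_A$ to first order at $x^\star(z)$, both in $K$ and in $f$. The linear terms agree up to $O(1/T)$, and the remainders are $O(R(z)/T)$. Therefore

$$K(\theta,z)=c_A(x^\star(z);\theta)+\mathbb E_\delta f+O(R(z)/T).\tag{7}$$

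**Actual imitation.** Let $\mathbb Q$ be the law of play when type $\theta$ uses $\sigma_z$. The chain rule, (2) and (6) yield

$$\mathrm{KL}(\mathbb P_\delta\|\mathbb Q)=\tfrac12\,\mathbb E_\delta\sum_t|\Delta h(x_t)-\Delta h(x^\star(z))|^2\lesssim R(z)d^2 .$$

Let $p_0,p_1$ be densities of $\mathbb P_\delta,\mathbb Q$, and put $g=|\sqrt{p_1}-\sqrt{p_0}|$. Then $\int g^2\le\mathrm{KL}$ and $|p_1-p_0|\le g^2+2g\sqrt{p_0}$. Since $f$ is bounded and $f^2\lesssim D$,

$$|\mathbb E_{\mathbb Q}f-\mathbb E_\delta f|\le(\|f\|_\infty+1)\int g^2+\mathbb E_\delta f^2\lesssim R(z)\,(d^2+1/T).$$

With (7), this gives

$$|J_A(\sigma_z;\theta)/T-K(\theta,z)|\lesssim R(z)\,(d^2+1/T).$$

Apply this bound to the pairs $(\theta,z)$ and $(\theta,\theta)$ in (5). Since $T\le\rho^{-2}$, we obtain (4), and with it our first result.

**Theorem 1.** *Assume (A1)–(A4). There is a constant $C$ such that, whenever an algorithm admits strategies satisfying (5), the function $CR/T$ is $(T\log T)^{-1/2}$-feasible. In particular, this holds if every type $\theta$ has an $R(\theta)$-best response with regret at most $R(\theta)$, where $R\ge1$.*

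## 4 Explore-Then-Commit with a Random Horizon

We now prove a converse. Put $\lambda=\sqrt{\log T/T}$. Let $\rho\ge C_0\lambda$, where $C_0\ge1$, and let $\varepsilon\ge\rho^2$ be $\rho$-feasible with rules $\phi_z$. We aim for regret of order

$$R(\theta)=\varepsilon(\theta)\,T\log T\ \ge\ \log^2T.$$

The constants below are fixed in the order $\kappa,C_L,C_E,\alpha,C_V,C_\Lambda,C_F,\varepsilon_0,C_0$. Of these, $\kappa,\alpha,\varepsilon_0$ are small and the others are large. Put $L=\lceil C_L\log T\rceil$.

Call $z$ *admissible* if $\varepsilon(z)\le\varepsilon_0/\log T$. Other types have $R\gtrsim T$, so there is nothing to prove for them. To each admissible $z$, attach the bounded vector consisting of $x^\star(z)$, $\varepsilon(z)$, $\mathbb E\phi_z(\rho\xi)$ and the coefficients of $h(\cdot;z)$. Choose one admissible type from each occupied cell of a grid of mesh $T^{-2}$. This gives a menu $\mathcal Z$ of size $T^{O(1)}$.

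### 4.1 The policy

In a round with *target* $a=(a_u,a_v)$, P plays $a_u$ regardless of $y_t$ and asks A to play $a_v$. To *convict* A is to play $u^\dagger$ in all remaining rounds.

Gaussian smoothing is a bijection on polynomials of bounded degree. Hence there is a polynomial $\tilde h$ with $\mathbb E\,\tilde h(u,v+w_t;z)=h(u,v;z)$, as in the correction for measurement error of Stefanski (1989). Given a report $z$ and a target $a$, P computes

$$e_t=s_t-\tilde h(a_u,y_t;z),\qquad o_t=|y_t-a_v|^2-n\sigma_w^2 .$$

Conditionally on the past and on $v_t$, these have means $\Delta h(x_t)$ and $|v_t-a_v|^2$, and bounded third moments.

A stretch of $N$ rounds with target $a$, numbered from $1$, is *under quota* if A is convicted as soon as $|Z_t|>\kappa$, where

$$Y_t=\sum_{i\le t}(y_i-a_v),\qquad Z_t=\frac{Y_t}{N-t+L}.$$

We take $\kappa\le r_0/2$ with $\kappa\sup|\nabla c_A|\le b/2$. The policy has five phases.

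1. **Report.** P plays a fixed action. A transmits $O(\log T)$ bits, each by repeating one of two fixed actions for $O(\log T)$ rounds. P decodes by nearest means and maps the result to some $z\in\mathcal Z$. An intended report is received with probability at least $1-T^{-2}$.

2. **Fee.** P plays $u^\dagger$ for $F=\lceil C_FR(z)\rceil$ rounds.

3. **Exploration.** Put $\Lambda=C_\Lambda\varepsilon(z)/\rho^2$ and $\bar M=\lfloor T/(8qL)\rfloor$. P draws and discloses an integer $M\le\bar M$ with
$$\mathbb P(M\ge j)=\min\{1,\Lambda/j\},\qquad1\le j\le\bar M.$$
She runs $L$ blocks. Each block uses each target $a^1,\dots,a^q$ for $M$ rounds. A block is *flagged* if, for some target, the average of $e_t$ or of $o_t$ has norm above $2C_E/\sqrt M$. A is convicted if more than half the blocks are flagged.

4. **Trial.** The target is $x^\star(z)$ for $N=\lfloor\alpha T\rfloor$ rounds, under quota. At the end, A is convicted if the average of $o_t$ or of $s_t-h(x^\star(z);z)$ has norm above $C_V\lambda$.

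5. **Commitment.** Let $\Sigma$ be the covariance of $e_t$ when $x_t=x^\star(z)$, which does not depend on $\theta$. P draws and discloses $\chi\sim\mathcal N(0,\rho^2I-\Sigma/N)$, and sets $\hat\zeta=\chi+N^{-1}\sum_{\text{trial}}e_t$. The remaining $N'$ rounds are under quota, with target
$$a'=x^\star(z)+\frac{N+N'}{N'}\big(\phi_z(\hat\zeta)-x^\star(z)\big).$$

Since $N\rho^2\gtrsim\log T$, the covariance of $\chi$ is at least $\rho^2I/2$. For small $\alpha$ and $\varepsilon_0$, each of the first four phases takes at most $T/8$ rounds, so $N'\ge T/2$. The exploration horizon $H=qLM$ satisfies

$$\mathbb E[H\mid z]\lesssim\Lambda\log^2T\le C_\Lambda R(z).\tag{8}$$

### 4.2 What each phase enforces

Fix an admissible true type $\theta$ and write $K_0=K(\theta,\theta)$. Condition on the history of the report phase. By (3), the targets $a$ of phases 4 and 5 lie within $2\sqrt{\varepsilon(z)}=o(1)$ of $x^\star(z)$. They are therefore at distance at least $\kappa$ from the boundary. By (A3), a sanction round costs A at least $b$ more than both $c_A(a;\theta)$ and $K_0$.

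**The quota.** Consider a stretch of $N$ rounds under quota, conditionally on the preceding history. Let $\tau$ be the round in which the quota is violated, or $N$ if it never is. Put

$$Q=\sum_{t\le\tau}|v_t-a_v|^2,\qquad S=N-\tau.$$

Optional stopping gives $\mathbb E\sum_{t\le\tau}(v_t-a_v)=\mathbb EY_\tau$. We also have $|Y_{\tau-1}|\le\kappa(S+1+L)$ and $\mathbb E\max_t|w_t|\lesssim\log T$. Thus

$$\Big|\mathbb E\sum_{t\le\tau}(v_t-a_v)\Big|\le\kappa\,\mathbb ES+O(\log T).\tag{9}$$

By (A2), $c_A(a_u,v_t;\theta)\ge c_A(a;\theta)+\nabla_vc_A(a;\theta)^\top(v_t-a_v)+\mu|v_t-a_v|^2$. Sum over $t\le\tau$, add the sanction rounds, and use (9). For every strategy,

$$\mathbb E[\text{A's cost in the stretch}]\ge Nc_A(a;\theta)+\mu\,\mathbb EQ+\tfrac b2\,\mathbb ES-O(\log T).\tag{10}$$

This also holds if A was convicted before the stretch, with $Q=0$ and $S=N$.

A can nearly attain (10) by *steering*, that is, by playing $v_t=a_v-Z_{t-1}$. This action is feasible until conviction, and it gives

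$$Z_t=Z_{t-1}+\frac{w_t}{N-t+L}.$$

The solution of this recursion is Gaussian, with coordinate variances at most $2\sigma_w^2/(N-t+L)$. By a union bound, with probability at least $1-T^{-2}$ we have $|Z_t|^2\le C\log T/(N-t+L)$ for all $t$, where $C$ does not depend on $C_L$. For large $C_L$, the quota is then met and $Q\lesssim\log^2T$. By (9) and the bound on second derivatives, steering costs at most $Nc_A(a;\theta)+O(\log^2T)$ in expectation.

**The exploration.** Call a block *quiet* if, for each target, the averages of $e_t-\Delta h(x_t)$ and of $o_t-|v_t-a_v|^2$ have norm at most $C_E/\sqrt M$. These are averages of martingale differences. For large $C_E$, Chebyshev's inequality makes each block quiet with conditional probability at least $3/4$, whatever A does. For large $C_L$, the Azuma–Hoeffding inequality shows that more than half the blocks are quiet with probability at least $1-T^{-2}$.

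Suppose a quiet block is not flagged. For each target, the averages of $\Delta h(x_t)$ and of $|v_t-a_v|^2$ are then $O(M^{-1/2})$. By (2),

$$d\lesssim\max_i|\Delta h(a^i)|\lesssim M^{-1/2}+d\,M^{-1/4}.$$

Since $M\ge\lfloor C_\Lambda\rfloor$, the last term can be absorbed when $C_\Lambda$ is large. We get $d^2M\le C_1$, with $C_1$ independent of $C_\Lambda$. So every quiet block is flagged when $d^2M>C_1$.

Let $p$ be the probability of conviction in this phase. Since $d$ is bounded, the least integer $j$ with $d^2j>C_1$ is at most $C_2/d^2$ for some constant $C_2$. If $d>\rho$ and $C_0$ is large, this is at most $\bar M$. Hence, for every strategy,

$$p\ge\min\{1,\Lambda d^2/C_2\}-T^{-2}\qquad\text{if }d>\rho.\tag{11}$$

If instead $d\lesssim T^{-2}$ and A plays the targets, no quiet block is flagged, and $p\le T^{-2}$.

**The trial test.** Condition on a history in which A survives exploration. If he is convicted during the trial, complete the trial fictitiously with $x_t=x^\star(z)$ and fresh noises. Then $\hat\zeta$ and $a'$ are always defined, and $Q$ is unchanged. Write $a=x^\star(z)$.

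The variables $w_t$, $\xi_t$ and $o_t-|v_t-a_v|^2$ are conditionally sub-exponential martingale differences. By Bernstein's inequality, their trial averages are $O(\lambda)$ with probability at least $1-T^{-2}$. Suppose this happens and the quota is met. Then $|Y_N|\le\kappa L$, so the average of $v_t-a_v$ is $O(\lambda)$. Expanding $h(\cdot;\theta)$ at $a$ gives

$$\frac1N\sum_to_t=\frac QN+O(\lambda),\qquad\frac1N\sum_t\big(s_t-h(a;z)\big)=\delta+O\Big(\lambda+\frac QN\Big),$$

with constants independent of $C_V$. For large $C_V$, a steering agent with $d\lesssim T^{-2}$ therefore passes with probability $1-O(T^{-2})$. Conversely, on the same event, passing forces $Q/N\lesssim\lambda$ and then $|\delta|\lesssim\lambda$. For large $C_0$, we conclude that

$$|\delta|>\rho\quad\Longrightarrow\quad\mathbb P(\text{A survives the trial})\le T^{-2}.\tag{12}$$

**The trial estimate.** We next show that $\hat\zeta$ acts like the static observation, unless A pays to distort it. Let $f(\zeta)=\mathbb E_\chi\,c_A(\phi_z(\zeta+\chi);\theta)$. By (3), the function being smoothed is within $O(\sqrt{\varepsilon(z)})$ of a constant. Differentiating the Gaussian density gives

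$$\|\nabla^jf\|_\infty\lesssim\sqrt{\varepsilon(z)}\,\rho^{-j},\qquad j=1,2,3.$$

Take $g_1,\dots,g_N\sim\mathcal N(\delta,\Sigma)$, independent of each other and of the play. Then $\mathbb Ef(N^{-1}\sum_tg_t)=K(\theta,z)$.

We use Lindeberg's replacement argument. At step $t$, compare $f(X+e_t/N)$ with $f(X+g_t/N)$, where $X=N^{-1}(\sum_{i<t}e_i+\sum_{i>t}g_i)$. Condition on $X$, the past and $v_t$. By (2), the means of $e_t$ and $g_t$ differ by $O(d|v_t-a_v|)$. The second moments of $e_t$ are polynomials in $v_t$ that match those of $g_t$ at $v_t=a_v$, so they differ by $O(|v_t-a_v|)$. Third moments are bounded. By Taylor's theorem, the error at step $t$ is

$$\lesssim\sqrt{\varepsilon(z)}\Big[\Big(\frac d{N\rho}+\frac1{N^2\rho^2}\Big)\mathbb E|v_t-a_v|+\frac1{N^3\rho^3}\Big].$$

Sum over $t$, and use Cauchy–Schwarz and $N\rho^2\ge1$. The total error is

$$\lesssim\sqrt{\varepsilon(z)}\,\big[(1+d/\rho)\sqrt{\mathbb EQ/N}+N^{-1/2}\big].$$

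Since $N\asymp T$ and $\varepsilon(z)\ge1/T$, the arithmetic–geometric mean inequality gives

$$\big|\mathbb E\,c_A(\phi_z(\hat\zeta);\theta)-K(\theta,z)\big|\le\frac\mu{2T}\,\mathbb EQ+O\Big(\varepsilon(z)\big(1+d^2/\rho^2\big)\Big).\tag{13}$$

Finally, $\phi_z(\hat\zeta)$ is the mean of $x^\star(z)$ and $a'$ with weights $N$ and $N'$. Therefore

$$Nc_A(x^\star(z);\theta)+N'c_A(a';\theta)=(N+N')\,c_A(\phi_z(\hat\zeta);\theta)+O(T\varepsilon(z)).\tag{14}$$

### 4.3 Costs of the two players

From now on, $Q$ and $S$ denote totals over phases 4 and 5. Both are set to zero if A is convicted in phase 3. Note that $Q+S\lesssim T$. Put $\pi=\min\{1,\varepsilon(z)d^2/\rho^2\}$.

Let $J'$ be A's expected cost in phases 4 and 5, given a history in which he survives exploration. We claim that

$$J'\ge(N+N')K_0+c\,\mathbb E[Q+S]-C_3T\big(\varepsilon(\theta)+\varepsilon(z)+\pi\big),\tag{15}$$

where $c>0$ and $C_3$ do not depend on $C_\Lambda$ or $C_F$. There are three cases.

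- If $|\delta|>\rho$, then (12) gives $J'-(N+N')K_0\ge bT/2-O(\alpha T)-O(1)$. For small $\alpha$ this is at least $bT/4$, which gives (15) for small $c$.
- If $|\delta|\le\rho$ and $\pi<1$, apply (10) to both phases, and then (14), (13) and (4). The term in $\mathbb EQ$ in (13) uses at most half of the corresponding term in (10). The $O(\log T)$ terms are $O(T\varepsilon(z))$.
- If $\pi=1$, the claim holds for large $C_3$ because costs are bounded.

The risk of conviction during exploration offsets the term in $\pi$. If $C_\Lambda\ge4C_2C_3/b$, then

$$(1-p)\,C_3\pi\le\tfrac b4\,p+O(\varepsilon(z)).\tag{16}$$

Indeed, $\pi\le\varepsilon(z)$ when $d\le\rho$. When $d>\rho$, (11) gives either $1-p\le T^{-2}$ or $p+T^{-2}\ge C_\Lambda\pi/C_2$.

Now add up the phases, measuring A's cost in each round relative to $K_0$. The report and the exploration contribute at least $-O(\log^2T+\mathbb EH)$. The fee contributes at least $bF$. Conviction in phase 3 contributes at least $bTp/2$. Survival is covered by (15) and (16). By (8), we can choose $C_F$ so that $bF/2$ exceeds all the negative terms that depend on $z$. Averaging over the report phase, we find $c'>0$ such that every strategy satisfies

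$$J_A(\sigma;\theta)\ge TK_0-O(R(\theta))+c'\,\mathbb E[F+Tp+Q+S].\tag{17}$$

The same quantities control P's regret. An unsanctioned round of phase 4 or 5 adds $O(|v_t-a_v|^2+\varepsilon(z)+|x^\star(z)-x^\star(\theta)|^2)$ to it, and any other round adds $O(1)$. Using (8) again,

$$\mathrm{Regret}(\sigma;\theta)\lesssim\mathbb E\big[F+Tp+Q+S+T|x^\star(z)-x^\star(\theta)|^2\big].\tag{18}$$

Consider the *honest* strategy: report the representative $z$ of the cell containing $\theta$, play the exploration targets, and then steer. Here $d\lesssim T^{-2}$. With probability $1-O(T^{-2})$, the report is received, A is never convicted, and $Q\lesssim\log^2T$. By (18), the regret is $O(R(\theta))$.

The bound on the cost of steering, with (8), (13) and (14), shows that honesty costs A at most $TK(\theta,z)+O(R(\theta))$. The means of $\phi_z(\delta+\rho\xi)$ and $\phi_\theta(\rho\xi)$ differ by $O(T^{-2}+|\delta|/\rho)=O(1/T)$, and both variances are $O(\varepsilon(\theta))$. Thus $K(\theta,z)=K_0+O(\varepsilon(\theta))$, and honesty costs at most $TK_0+O(R(\theta))$.

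Comparison with (17) has two consequences. Honesty is an $O(R(\theta))$-best response. Moreover, every $\eta$-best response satisfies

$$\mathbb E[F+Tp+Q+S]\lesssim R(\theta)+\eta.$$

If the feedback is informative, (11) gives $|x^\star(z)-x^\star(\theta)|^2\lesssim d^2\lesssim\rho^2+p$, which bounds the last term of (18). This establishes the converse.

**Theorem 2.** *Assume (A1)–(A4). There is a constant $C_0$ with the following property. Let $\rho\ge C_0\sqrt{\log T/T}$, let $\varepsilon\ge\rho^2$ be $\rho$-feasible, and put $R=\varepsilon T\log T$. There is an ETC policy with a random horizon, using no messages from A, under which every type $\theta$ has an $O(R(\theta))$-best response with regret $O(R(\theta))$. If the feedback is informative, every $\eta$-best response has regret $O(R(\theta)+\eta)$.*

To combine the theorems, put $T'=\lfloor T/(C_0\log T)^2\rfloor$, so that $(T'\log T')^{-1/2}\ge C_0\lambda$. If any algorithm attains $R$ in the sense of (5) at horizon $T'$, then our policy attains $O(R\log^3T)$ in the sense of Theorem 2 at horizon $T$, for all types at once.

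## 5 Rates of Regret in General Games

We can now compute rates in the static problem. Put $G(\theta,z)=\nabla_xc_A(x^\star(z);\theta)$ and $B_z(\delta)=\mathbb E\phi_z(\delta+\rho\xi)-x^\star(z)$. Under (3),

$$K(\theta,z)=c_A(x^\star(z);\theta)+G(\theta,z)^\top B_z(\delta)+O(\varepsilon(z)).\tag{19}$$

**A necessary condition.** We have $|B_z|\le\sqrt{\varepsilon(z)}$. The $L^1$ distance between the laws of $\delta+\rho\xi$ and $\rho\xi$ is at most $|\delta|/\rho$, so $|B_z(\delta)-B_z(0)|\le\sqrt{\varepsilon(z)}\,|\delta|/\rho$. Define the rent $r(z)=G(z,z)^\top B_z(0)$, which satisfies $|r(z)|\le|G(z,z)|\sqrt{\varepsilon(z)}$. For pairs with $|\delta|\le\rho$ and $d\lesssim\rho$, (4) and (19) give

$$\mathrm{env}(\theta,z)\le r(z)-r(\theta)+\sqrt{\varepsilon(z)}\Big(|G(z,z)|\frac{|\delta|}\rho+|G(\theta,z)-G(z,z)|\Big)+O\big(\varepsilon(\theta)+\varepsilon(z)\big).\tag{20}$$

As in Rochet (1987), the rents telescope along a chain of types.

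**A sufficient condition.** Take $\rho=C_0\lambda$. Suppose there are matrices $W(z)$ and numbers $1\le\ell(z)\lesssim1/\rho$ such that, for all $\theta,z$,

$$\|W(z)\|^2\le\ell(z),\qquad\mathrm{env}(\theta,z)\le G(\theta,z)^\top W(z)\,\delta+\ell(z)(\rho^2+d^2).\tag{21}$$

Use the affine rule $\phi_z(\zeta)=x^\star(z)+W(z)\zeta$ for $|\zeta|\le C\rho\sqrt{\log T}$, and $x^\star(z)$ otherwise. For large $T$ it takes values in $\mathcal X$. For large $C$ and $|\delta|\le\rho$, it has $B_z(\delta)=W(z)\delta+O(\ell(z)\rho^2)$. By (19), a constant multiple of $\ell\rho^2\log T$ is $\rho$-feasible. With informative feedback, Theorem 2 then gives

$$\text{regret at }\theta\ \lesssim\ \ell(\theta)\log^3T.\tag{22}$$

**Undetectable envy.** Suppose $d(\theta,z)=0<\mathrm{env}(\theta,z)$ for some pair. For a constant feasible $\varepsilon$, (4) and (19) give $\mathrm{env}(\theta,z)\lesssim\sqrt\varepsilon+\varepsilon$. Thus $\varepsilon\gtrsim1$, and Theorem 1 forces linear regret.

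**Informative feedback.** Here $\mathrm{env}\lesssim d\le\rho(1+d^2/\rho^2)$. The constant rules $\phi_z=x^\star(z)$ therefore make a constant multiple of $\rho$ feasible. Theorem 2 gives regret $O(\sqrt T\log^{3/2}T)$.

Let $\mathrm{Solo}(T)$ be the minimax regret of a principal who chooses both actions herself and learns only from $s_t$. Her algorithm can be run with an agent by sending him instructions. If all types use the strategy of obeying them, the second inequality in (5) holds trivially. The comparison after Theorem 2 therefore applies to this algorithm as well.

**Regular games.** Call a game *regular* if the following hold:

- $\Theta$ is a compact convex set with nonempty interior in a Euclidean space;
- $x^\star$, $c_A$ and $h$ are $C^2$ in all arguments, and $d(\theta,z)\asymp|\theta-z|$;
- the matrix $\Psi(z)=\partial_\theta h(x^\star(z);\theta)|_{\theta=z}$ has constant rank.

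Such a game has informative feedback. With $g(z)=\partial x^\star(z)^\top G(z,z)$, we have

$$\delta=\Psi(z)(\theta-z)+O(d^2),\qquad\mathrm{env}=g(z)^\top(\theta-z)+O(d^2).$$

Because the rank is constant, the pseudoinverse $\Psi^+$ is continuous. If $g(z)$ lies in the row space of $\Psi(z)$ for every $z$, then $g^\top\Psi^+\Psi=g^\top$. The choice $W=\partial x^\star\,\Psi^+$ then satisfies (21) with constant $\ell$.

Otherwise, the continuous field $\nu=(I-\Psi^+\Psi)g$ is bounded away from zero on some ball inside $\Theta$. Take $\rho=(T\log T)^{-1/2}$. Start at the center of the ball and put $z_{i+1}=z_i+\rho\,\nu(z_i)/|\nu(z_i)|$. This chain stays in the ball for a number of steps of order $1/\rho$. Each pair $(z_{i+1},z_i)$ has $|\delta|\lesssim\rho^2$, $d\lesssim\rho$ and $\mathrm{env}\gtrsim\rho$. For a constant feasible $\varepsilon$, summing (20) yields

$$1\lesssim\sqrt\varepsilon+\varepsilon/\rho.$$

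Hence $\varepsilon\gtrsim\rho$, and Theorem 1 gives regret at least of order $T\rho$. We collect these conclusions.

**Theorem 3.** *Assume (A1)–(A4).*

*(a) If some pair of types has $d=0<\mathrm{env}$, then $\mathrm{Regret}^\star(T)\asymp T$.*

*(b) If the feedback is informative, then, with $T'\asymp T/\log^2T$ as above,*

$$\mathrm{Regret}^\star(T)\lesssim\min\big\{\sqrt T\log^{3/2}T,\ (1+\mathrm{Solo}(T'))\log^3T\big\}.$$

*(c) In a regular game, $\mathrm{Regret}^\star(T)\lesssim\log^3T$ if $g(z)$ lies in the row space of $\Psi(z)$ for every $z$. In every other regular game,*

$$\sqrt{T/\log T}\ \lesssim\ \mathrm{Regret}^\star(T)\ \lesssim\ \sqrt T\log^{3/2}T.$$

## 6 The Case of the Prototype Game

Return to (1), with the bounded sets of Section 2. Direct expansion gives

$$\mathrm{env}(\theta,z)=k_\beta\,z(\theta-z)+O\big((\theta-z)^2\big),\qquad k_\beta=-\frac{4(\beta^2+2\beta-2)}{(3\beta+2)^2}.$$

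Assume $\beta\ne\sqrt3-1$, so that $k_\beta\ne0$. Some pair then has positive envy. If $h=0$, Theorem 3(a) shows that every algorithm has linear worst-case regret.

For the rest of this section, let $h=c_P$. Then $\Delta h(x)=(\theta-z)(\theta+z-2u-2v)$, so

$$d\asymp|\theta-z|,\qquad\delta=j_\beta\,z(\theta-z)+(\theta-z)^2,\qquad j_\beta=\frac{4\beta}{3\beta+2}.$$

The gradient $G$ is linear in $(\theta,z)$. The game is not regular, because $\Psi(z)=j_\beta z$ vanishes at zero.

**Upper bound.** For each report $z$, there are two ways to satisfy (21). The choice $W(z)=0$ relies on exploration alone and allows $\ell(z)\asymp1+|z|/\rho$. For $z\ne0$, the choice $W(z)=x^\star(1)/(j_\beta z)$ gives

$$W(z)\delta=x^\star(\theta)-x^\star(z)+O(d^2/|z|).$$

Since $\mathrm{env}=G(\theta,z)^\top(x^\star(\theta)-x^\star(z))+O(d^2)$, this choice allows $\ell(z)\asymp z^{-2}$. Use the better choice for each $z$. By (22), a single policy has

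$$\text{regret at }\theta\ \lesssim\ \big(1+\min\{|\theta|\sqrt T,\ \theta^{-2}\}\big)\log^3T.\tag{23}$$

The factor in parentheses has maximum $O(T^{1/3})$ and integral $O(T^{1/6})$.

**Lower bound.** Let $\rho=(T\log T)^{-1/2}$, let $\omega=\rho^{1/3}$, and let $\varepsilon$ be $\rho$-feasible. For $z_0\in[\omega,\omega+\rho)$, consider the chain

$$z_i=z_0+i\rho,\qquad0\le i\le I=\lfloor\omega^{-2}\rfloor,$$

which lies in $[\omega,3\omega]$. Order each neighboring pair $(\theta,z)$ so that $k_\beta(\theta-z)>0$. Then

$$\mathrm{env}\gtrsim\omega^4,\quad|\delta|\lesssim\omega\rho,\quad|G(z,z)|\lesssim\omega,\quad|G(\theta,z)-G(z,z)|\lesssim\rho.$$

Put $E=\sum_i\varepsilon(z_i)$. Summing (20) and using Cauchy–Schwarz gives

$$I\omega^4\lesssim\omega\sqrt E+\omega^2\sqrt{IE}+E.$$

Hence $\omega^2\lesssim\omega\sqrt E+E$, so $E\gtrsim\omega^2$ and $\sup\varepsilon\gtrsim\omega^4$. If $\varepsilon$ is measurable, integrating over $z_0$ also gives $\int_\omega^{3\omega}\varepsilon\gtrsim\omega^5$.

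By Theorem 1, every algorithm has worst-case regret $\gtrsim T\omega^4$. Every measurable upper bound on its regret has integral $\gtrsim T\omega^5$ over $[\omega,3\omega]$. We define Bayesian regret as the upper integral of the regret against the prior, so this bounds it from below whenever the prior density is bounded away from zero near the origin.

**Rare costly episodes are unavoidable.** Our policy occasionally explores for much longer than $T^{1/3}$ rounds. Suppose instead that some algorithm, with $1$-best responses $(\sigma_\theta)$, keeps the realized regret at most $R$ with probability at least $1-1/T$ for every type. To bound $R$ from below, we may assume $1\le R\le\sqrt{T/\log T}$.

Take $z=c(T\log T)^{-1/4}$ and $\theta=(1\pm c')z$. Choose the sign and a small constant $c'$ so that $\mathrm{env}(\theta,z)\gtrsim z^2$. Let A play $\sigma_z$, and let $\tau$ be the first round at which the realized regret, computed with type $z$, exceeds $R$. Since $|\Delta h(x)|\lesssim z^2+z|x-x^\star(z)|$,

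$$\sum_{t<\tau,\ t\le T}|\Delta h(x_t)|^2\lesssim Tz^4+z^2R.$$

For small $c$, the sum is at most $1/\log T$.

The event $\{\tau\le T\}$ is decided before $s_\tau$ is drawn. Up to that moment, and under type $\theta$, the log-likelihood ratio of $\theta$ to $z$ is a conditionally Gaussian martingale plus half its quadratic variation. That variation is at most $1/\log T$. The exponential martingale inequality shows that the log-likelihood ratio exceeds $3$ with probability at most $T^{-2}$. So $\{\tau\le T\}$ has probability at most $e^3/T+T^{-2}$ when $\theta$ imitates $z$.

Both $|G(\theta,z)|$ and $|G(\theta,\theta)|$ are $O(z)$. Thus $J_A(\sigma_z;\theta)/T$ and $J_A(\sigma_\theta;\theta)/T$ are within $O(z\sqrt{R/T}+R/T)$ of $c_A(x^\star(z);\theta)$ and $c_A(x^\star(\theta);\theta)$, respectively. Because $\sigma_\theta$ is a $1$-best response,

$$z^2\lesssim z\sqrt{R/T}+R/T.$$

It follows that $R\gtrsim Tz^2\asymp\sqrt{T/\log T}$.

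**Learning without the agent.** Suppose that P chooses both actions and has regret at most $R\le\sqrt T$ at the types $0$ and $\theta=cT^{-1/4}$. The relative entropy of the law of play under $0$ with respect to that under $\theta$ is $O(T\theta^4+\theta^2R)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$.

Under either type, Markov's inequality puts $\bar x$ within $|x^\star(\theta)|/3$ of that type's optimum, except with probability $O(R/(T\theta^2))$. These two events are disjoint. Hence $R\gtrsim T\theta^2\asymp\sqrt T$, which completes the proof of our last result.

**Theorem 4.** *Consider the game (1) with $\Theta=[-1,1]$, $\mathcal U=[-6,6]$, $\mathcal V=[-2,2]$ and $\beta\ne\sqrt3-1$. If $h=0$, then $\mathrm{Regret}^\star(T)\asymp T$. If $h=c_P$, the following hold.*

*(a) The minimax regret satisfies*

$$T^{1/3}\log^{-2/3}T\ \lesssim\ \mathrm{Regret}^\star(T)\ \lesssim\ T^{1/3}\log^3T.$$

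*(b) Fix a prior whose density is bounded, and is bounded away from zero near the origin. Up to constants depending on the prior, the optimal Bayesian regret lies between $T^{1/6}\log^{-5/6}T$ and $T^{1/6}\log^3T$. One policy attains (23) and both upper bounds.*

*(c) If, under $1$-best responses, an algorithm has realized regret at most $R$ with probability at least $1-1/T$ for every type, then $R\gtrsim\sqrt{T/\log T}$.*

*(d) $\mathrm{Solo}(T)\gtrsim\sqrt T$.*

## 7 Discussion and Conclusion

Under our assumptions, the meta-game between a committed learner and a fully patient agent reduces to a static screening problem. This answers the algorithmic question of Velicheti et al. (2026) in our setting. With informative feedback, ETC with a random horizon, supported by a report and a quota, cannot be improved by more than logarithmic factors in regret and horizon. In the prototype game, no algorithm has sublinear worst-case regret if P ignores her cost. If she uses it, her worst-case regret against the strategic agent is polynomially smaller than it would be alone, because checking his claim is cheaper than estimating his type.

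The results have limits. Our lower bounds use bounded actions and a noisy signal, whereas Velicheti et al. (2026) have unbounded actions and an exactly observed cost. An exactly observed signal preserves our upper bounds, since P can add noise herself. The policy relies on commitment, on the sanction and on A's foresight, and we claim nothing for it against a myopic agent. Without informative feedback, Theorem 2 covers only the proposed approximate best response. The exact logarithmic factors remain open, as does the case in which P has no sanction.
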